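\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\En}{\mathscr{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\cc}{\mathfrak{c}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Spherical Swarms in Hilbert Spaces]
{Spherical Swarms in Hilbert Spaces: Polynomial Complexity of Weak-Noise
Consensus-Based Optimization under a Trace-Class Growth Condition}
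\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze the cost of the time-discrete, common-noise Consensus-Based
Optimization (CBO) scheme of Herty, Huang and Kouhkouh on an $M$-dimensional
subspace of a Hilbert space. The objective may be non-convex and discontinuous,
but must lie between two coercive quadratic forms, centered at its minimizer,
that differ by a trace-class operator. We start the particles uniformly on a
large sphere of the lower form, and use a time step of order $1/M$, a large
inverse temperature and weak noise. For large $M$ and with high probability,
$O(M)$ particles then reach the global minimizer, up to a Galerkin term and a
tolerance $\varepsilon$, in $O(M^2\log(M/\varepsilon))$ evaluations. For Tikhonov
functionals with a trace-class prior covariance and a $C^{1,1}$ misfit bounded
below, the hypothesis holds for almost every linear term, and the
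infinite-dimensional problem is solved globally at a cost polynomial in
$1/\varepsilon$. We also prove two lower bounds at large inverse temperature.
If the sphere is replaced by the Gaussian law with the same covariance, the
weak-noise scheme needs $\exp(cM^{1/5})$ particles even for a squared distance.
If the two forms differ by an operator with eigenvalues $k^{-p}$, $0<p<1$, no
initial swarm of polynomial diameter gives the noise-free scheme polynomial
cost, for steps that do not overshoot the consensus point.
\end{abstract}

\subjclass[2020]{65C35, 90C26, 90C56, 90C60}
\keywords{Consensus-Based Optimization, Hilbert spaces, Finite-particle
convergence, Curse of dimensionality, Tikhonov regularization}

\maketitle

\section{Introduction}

Consensus-Based Optimization (CBO) \cite{PTTM,CCTT} minimizes a function from its
values alone. A swarm of particles drifts toward a Gibbs-weighted average of its
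positions and is perturbed by noise proportional to the distance from that
average. Global convergence is known in the mean-field limit and, through
quantitative approximation, for the implemented algorithm \cite{FKR,BRV25}. These
guarantees are expensive. The number of particles they require is exponential in
the inverse temperature $\alpha$, and $\alpha$ grows with the dimension and with
the desired accuracy. For additively separable objectives and anisotropic noise,
the ambient dimension can be replaced by the size of the largest block
\cite{BRV26}; see \cite{FR} for objectives that become separable after a linear
change of variables. The constants in \cite{BRV26} remain exponential in $\alpha$,
and functionals that come from nonlinear differential equations are rarely
separable.

\paragraph{\textbf{Time-discrete CBO}}
The direct analysis of finite swarms with common noise goes back to Ha, Jin and
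Kim \cite{HJK20,HJK21}, who proved consensus and an error bound for well-prepared
data. Choi and Koo \cite{CK} studied the noise-free dynamics in one dimension.
For $\alpha=\infty$, Byeon, Ha and Won \cite{BHW} bounded the probability of
success from below by the probability that some initial particle is already
good. Long-time guarantees are also available for variants with non-vanishing
noise \cite{BDP,FHKM}.

\paragraph{\textbf{CBO in Hilbert spaces}}
Huang and Kouhkouh \cite{HK} formulated CBO in a Hilbert space and proved
mean-field convergence when the minimizer lies in a finite-dimensional active
subspace. Herty, Huang and Kouhkouh \cite{HHK} then treated the computable
scheme. They showed that trace-class noise makes the consensus rate independent
of the Galerkin dimension $M$. Their optimization result bounds the essential
infimum of the limiting energy, under a smallness condition on the initial
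spread. It therefore shows that a good outcome has positive probability, and it
gives neither that probability nor a cost. They ask for a joint estimate of the
optimization and approximation errors as $M\to\infty$. Behind this lies the
question that motivates a Hilbert-space formulation: can CBO find the global
minimizer of a problem in function space without paying exponentially for the
resolution?

\paragraph{\textbf{The present work}}
We show that it can, with the update rule of \cite{HHK} and with parameters
inside the contractive regime studied there. Suppose that, for a Hilbert norm
$|\cdot|$ and a trace-class operator $T\ge0$,
\begin{equation}\label{eq:sandwich}
 \tfrac12|x-x^*|^2\;\le\;\En(x)-\En(x^*)\;\le\;
 \tfrac12|x-x^*|^2+\tfrac12\big(T(x-x^*),x-x^*\big).
\end{equation}
No convexity, continuity or separability is assumed. Draw the particles uniformly
from the sphere of radius $r\sqrt M$ in the active subspace, where $r\ge|x^*|$.
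None of them is close to $x^*$. Nevertheless, for large $M$, a time step of order
$1/M$, large $\alpha$ and weak noise, $N=C_TM$ particles approach $x^*$
exponentially fast, down to a Galerkin term and any prescribed tolerance. The
constant $C_T$ depends only on $T$ and the confidence level. To our knowledge, no
earlier published bound for this scheme is polynomial in both the dimension and
the accuracy on a non-convex, non-separable class.

\paragraph{\textbf{Convergence analysis}}
With weak noise the swarm stays close to a translated and shrunken copy of the
initial one. On a sphere, the term of order $M$ in the energy is the same for
all particles and cancels from the Gibbs weights. What remains is a linear term,
which points toward $x^*$, and a perturbation controlled by $\Tr T$. We show that
this moves the center of the swarm toward $x^*$ faster than the swarm shrinks.

For $T=0$, $\alpha=\infty$ and no noise, the motion of the center is a discounted
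form of herding. The use of constant norms and of a target in the interior of a
convex hull is familiar there \cite{CWS,BLO}. Our geometric lemma combines a
Gaussian change of measure with the $\varepsilon$-net theorem, which was applied
to random polytopes in \cite{Na}. The quantity that replaces the dimension in the
exponent is akin to the intrinsic dimension of importance sampling \cite{APSS}.

\subsection{Main Contributions}
\begin{enumerate}
\item \textbf{Global convergence with linearly many particles.} Under
\eqref{eq:sandwich} and the conditions just described, Theorem~\ref{thm:main}
bounds the error of every particle at every iteration, with high probability. The
bound contains the optimization, temperature and Galerkin errors together.
\item \textbf{Polynomial cost in infinite dimensions.} Consider a Tikhonov
functional with trace-class prior covariance and a $C^{1,1}$ misfit bounded below.
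If its global minimizer is nondegenerate, which holds for almost every linear
term, we obtain a C\'ea-type estimate and accuracy $\varepsilon$ in
$O(\varepsilon^{-4}\log(1/\varepsilon))$ evaluations (Corollary~\ref{cor:cea}).
Here the noise must be trace class in the energy space, and its strength need only
be inverse polylogarithmic.
\item \textbf{Gaussian swarms fail.} With weak noise and large $\alpha$, Gaussian
initial data that are isotropic for $|\cdot|$ need $\exp(cM^{1/5})$ particles
even when $T=0$, whatever their variance (Theorem~\ref{thm:gauss}). Normalizing
the initial particles thus reduces a superpolynomial cost to a polynomial one.
\item \textbf{The trace condition is nearly necessary.} Let $T$ have eigenvalues
$k^{-p}$, $k\le M$, with $p>0$. For the noise-free scheme with large $\alpha$,
steps that do not overshoot the consensus point and an initial swarm of
polynomial diameter, polynomial cost is attainable if and only if $p\ge1$
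(Theorem~\ref{thm:trace} and Remark~\ref{rmk:threshold}).
\end{enumerate}

\subsection{Organization of the paper}
\textbf{Section~\ref{sec:system}} fixes the scheme and the assumptions.
\textbf{Section~\ref{sec:consensus}} shows that the swarm reaches consensus while
keeping its shape. \textbf{Section~\ref{sec:global}} proves the main theorem, and
\textbf{Section~\ref{sec:tikhonov}} applies it to Tikhonov functionals.
\textbf{Section~\ref{sec:lower}} contains the lower bounds.

\section{The Time-Discrete Particle System}\label{sec:system}

Let $H$ be a real separable Hilbert space, and let $V\subset H$ be a subspace with
orthonormal basis $\phi_1,\dots,\phi_M$. Fix $N\ge2$, $\lambda,h>0$,
$\sigma\ge0$, $\alpha\in(0,\infty]$ and $\beta_1,\dots,\beta_M\ge0$.

\begin{definition}[Discrete-Time CBO Scheme \cite{HHK}]
Given $X_0^1,\dots,X_0^N\in V$, set
\begin{equation}\label{eq:cbo}
 X_{n+1}^i=X_n^i-\lambda h\,(X_n^i-\mm_n)+\sigma\sqrt h\,\|X_n^i-\mm_n\|_H\,Z_n,
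\end{equation}
where
\[
 \mm_n=\sum_{j=1}^N\omega_n^jX_n^j,\qquad
 \omega_n^j=\frac{e^{-\alpha\En(X_n^j)}}{\sum_ie^{-\alpha\En(X_n^i)}},\qquad
 Z_n=\sum_{k=1}^M\sqrt{\beta_k}\,\zeta_{n,k}\,\phi_k .
\]
The $\zeta_{n,k}$ are independent standard normal variables, independent of the
initial data. For $\alpha=\infty$, all the weight goes to the first particle of
lowest energy. The initial data and $Z_0,\dots,Z_{n-1}$ generate the
$\sigma$-field $\mathcal F_n$.
\end{definition}

The norm of $H$ enters \eqref{eq:cbo} only through the noise. We measure errors
in an energy space $\Xs$, a separable Hilbert space with $V\subset\Xs\subset H$,
inner product $(\cdot,\cdot)$ and norm $|\cdot|$. The choice $\Xs=H$ is allowed.
We write $\Pi$ for the orthogonal projection of $\Xs$ onto $V$, and
$|x|_S^2:=(Sx,x)$ for a nonnegative self-adjoint operator $S$.

\begin{assumption}\label{ass}
The objective $\En:\Xs\to\mathbb R$ is Borel measurable. There are $x^*\in\Xs$
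and a nonnegative self-adjoint trace-class operator $T$ on $\Xs$ such that
\eqref{eq:sandwich} holds for all $x\in\Xs$. We set
\[
 L:=1+\|T\|,\qquad d_T:=1+\log\det(I+LT)\le1+L\Tr T .
\]
\end{assumption}

\begin{definition}[Spherical and Gaussian Swarms]
Let $g,g^1,\dots,g^N$ be independent standard Gaussian vectors of
$(V,|\cdot|)$, let $r>0$, and put $R:=r\sqrt M$. The spherical swarm of scale $r$
is $X_0^i=R\,g^i/|g^i|$. The Gaussian swarm of scale $r$ is $X_0^i=r\,g^i$.
\end{definition}

The two laws have the same mean and covariance. Given a failure probability
$\delta\in(0,1)$, we abbreviate
\[
 \gamma:=\lambda h,\qquad a:=1-\gamma,\qquad \ell:=\log(12MN^2/\delta),
\]
and we measure the noise by
\begin{equation}\label{eq:chi}
 \chi:=\sigma^2\,\Gamma q/\lambda,\qquad\text{where}\quad
 \Gamma:=\E\|g\|_H^2,\quad q:=\E|Z_0|^2 .
\end{equation}
The norm of a nonnegative operator is at most its trace, so
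$\|x\|_H^2\le\Gamma|x|^2$ on $V$. The letters $c,C$ denote positive universal
constants that may change from line to line. We have not optimized them.

\begin{remark}[The Moving Frame]
Let $\gamma<1$ and write $Y^i:=X_0^i$. Starting from $\cc_0=\xi_0^i=0$, define
\[
 \cc_{n+1}=a\cc_n+\gamma\mm_n,\qquad
 \xi_{n+1}^i=\xi_n^i+a^{-n-1}\sigma\sqrt h\,\|X_n^i-\mm_n\|_H\,Z_n .
\]
With $W_n^i:=Y^i+\xi_n^i$ and $\overline W_n:=\sum_i\omega_n^iW_n^i$, induction
on \eqref{eq:cbo} gives
\begin{equation}\label{eq:frame}
 X_n^i=\cc_n+a^nW_n^i,\qquad \cc_{n+1}=\cc_n+\gamma a^n\overline W_n .
\end{equation}
We call $\cc_n$ the center of the swarm. The martingales $\xi^i$ record its
deformation.
\end{remark}

\section{Emergence of Consensus without Deformation}\label{sec:consensus}

We first record two standard tail bounds.

\begin{lemma}\label{lem:tails}
Let $S\ge0$ be a self-adjoint operator on $(V,|\cdot|)$.
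\begin{enumerate}
\item A particle $Y$ of either swarm satisfies
$\Pp(|Y|_S^2>4\ell r^2\Tr S)\le\sqrt2e^{-\ell}$.
\item Let $\xi_n=\sum_{p<n}b_pZ_p$, where $b_p$ is $\mathcal F_p$-measurable and
$|b_p|\le b$. For every $m$,
\[
 \Pp\Big(\max_{n\le m}|\xi_n|_S^2>4\ell b^2m\,\E|Z_0|_S^2\Big)\le\sqrt2e^{-\ell}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be a centered Gaussian vector with $\E|G|_S^2>0$; the degenerate case is
trivial. The ratio $|G|_S^2/\E|G|_S^2$ is a convex combination of squared standard
normal variables, so Jensen's inequality gives
\begin{equation}\label{eq:mgf}
 \E\exp\big(|G|_S^2/(4\E|G|_S^2)\big)\le\sqrt2 .
\end{equation}
Markov's inequality yields (1) for the Gaussian swarm. For the spherical swarm,
$|Y|_S^2=\E\big[|rg|_S^2\,\big|\,g/|g|\big]$, and we apply Jensen's inequality
once more.

For (2), let $(Z_p')$ be an independent copy of $(Z_p)$. Then
$G=\xi_m+\sum_{p<m}(b^2-b_p^2)^{1/2}Z_p'$ has the law of $b\sqrt m\,Z_0$, and
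$\xi_m=\E[G\mid\mathcal F_m]$. Apply \eqref{eq:mgf}, Jensen's inequality, and
Doob's inequality for the submartingale $\exp(|\xi_n|_S^2/(4\E|G|_S^2))$.
\end{proof}

Let $\widetilde Q$ be the covariance of $Z_0$ in $(V,|\cdot|)$, so that
$\Tr\widetilde Q=q$. By part (1) and a union bound, either swarm satisfies, with
probability at least $1-\delta/4$,
\begin{equation}\label{eq:init}
 \|Y^i\|_H^2\le4\ell r^2\Gamma,\qquad |Y^i|_{\widetilde Q}^2\le4\ell r^2q,\qquad
 |Y^i|_T^2\le4\ell r^2\Tr T\qquad\text{for all }i .
\end{equation}

\begin{theorem}[Consensus]\label{thm:shape}
Let $\gamma\le1/2$, $0<\upsilon\le1$, $0<\varepsilon\le r$, and suppose that
\[
 \chi\,\ell^3\big(\ell+\log(r/\varepsilon)\big)\le10^{-4}\upsilon^2 .
\]
Fix initial data that satisfy \eqref{eq:init} and $|Y^i|\le2R$. Then all particles
converge almost surely to a common limit $X_\infty$. Moreover, with
$n_*:=\lceil\gamma^{-1}(2\ell+\log(r/\varepsilon))\rceil$, the following hold for
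all $i,j$ with probability at least $1-\delta/2$:
\begin{align}
 |\xi_n^i|\le\upsilon r,\qquad |(\xi_n^i,Y^j)|&\le\upsilon r^2
   &&\text{for all }n\le n_*,\label{eq:shape}\\
 |X_n^i-\cc_{n_*}|&\le\varepsilon&&\text{for all }n\ge n_*.\label{eq:tail}
\end{align}
\end{theorem}

\begin{proof}
\textbf{Step 1.} \textit{(The deformation.)}\\
Stop all the martingales $\xi^i$ at the first $n$ with $\max_i|\xi_n^i|>r$. Before
that time $\|W_n^i\|_H\le3r\sqrt{\ell\Gamma}$. By \eqref{eq:frame}, the
coefficient of $Z_n$ in $\xi^i_{n+1}-\xi^i_n$ is then at most
$b:=12\sigma r\sqrt{h\ell\Gamma}$, and $b^2q=144\chi\gamma\ell r^2$. Apply
Lemma~\ref{lem:tails}(2) to the stopped martingales, with $S=I$ and with
$S=Y^j\otimes Y^j$. Outside an event of probability
$2\sqrt2N^2e^{-\ell}\le\delta/4$, they satisfy
\[
 |\xi_n^i|^2\le576\,\chi\ell^2\gamma n_*r^2,\qquad
 (\xi_n^i,Y^j)^2\le2304\,\chi\ell^3\gamma n_*r^4\qquad(n\le n_*).
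\]
Since $\gamma n_*\le3(\ell+\log(r/\varepsilon))$, these bounds are at most
$\upsilon^2r^2$ and $\upsilon^2r^4$. In particular no stopping occurs up to time
$n_*$, and \eqref{eq:shape} holds.

\textbf{Step 2.} \textit{(The remaining motion.)}\\
We use the pairwise contraction of \cite[Section 3]{HHK}, in the norm $|\cdot|$.
The noise amplitudes of particles $i$ and $j$ differ by at most
$\sigma\sqrt{h\Gamma}\,|X_n^i-X_n^j|$. Since $\gamma+\chi\le1$,
\[
 \E\big[|X_{n+1}^i-X_{n+1}^j|^2\mid\mathcal F_n\big]
 \le(a^2+\chi\gamma)|X_n^i-X_n^j|^2\le(1-\gamma)|X_n^i-X_n^j|^2 .
\]
Condition on $\mathcal F_m$, and let $D_m$ be the diameter of the swarm at time
$m$. For $n\ge m$, the second moment of $|X_n^i-\mm_n|$ is at most
$N(1-\gamma)^{n-m}D_m^2$. So the drift increments of particle $i$ after time $m$
have expected total length at most $2\sqrt ND_m$, and its noise increments have
total variance at most $ND_m^2$. Both series converge almost surely, and the
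contraction shows that the limits of the particles coincide. By Doob's inequality,
\[
 \E\Big[\max_i\sup_{n\ge m}|X_n^i-X_m^i|\;\Big|\;\mathcal F_m\Big]\le4N^{3/2}D_m .
\]
On the event \eqref{eq:shape} we have $|X_{n_*}^i-\cc_{n_*}|\le3Ra^{n_*}$. There,
the conditional expectation of $\max_i\sup_{n\ge n_*}|X_n^i-\cc_{n_*}|$ is at most
\[
 27N^{3/2}Ra^{n_*}\le27N^{3/2}\sqrt M\,e^{-2\ell}\varepsilon\le\varepsilon\delta/4 .
\]
Markov's inequality gives \eqref{eq:tail}.
\end{proof}

\section{Global Convergence to the Minimizer}\label{sec:global}

\begin{theorem}[Convergence with Linearly Many Particles]\label{thm:main}
There are universal constants $c,C>0$ with the following property. Suppose that
Assumption~\ref{ass} holds, and start \eqref{eq:cbo} from the spherical swarm of
scale $r\ge|x^*|$. Let $0<\varepsilon\le r$, and assume
\begin{equation}\label{eq:param}
 M\ge CL^2d_T,\qquad N\ge e^{Cd_T}M\log(4/\delta),\qquad
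 \lambda h\le\frac1{LM},
\end{equation}
\begin{equation}\label{eq:weak}
 \chi\,\ell^3\big(\ell+\log(r/\varepsilon)\big)\le c/L^2 .
\end{equation}
Then the particles converge almost surely to a common limit. With probability at
least $1-\delta$, for all $i$ and all $n\in\{0,1,\dots,\infty\}$,
\begin{equation}\label{eq:main}
 |X_n^i-\Pi x^*|\le3r\sqrt M\,e^{-\lambda nh}+2\varepsilon
 +C\ell\sqrt{1+\Tr T}\,\bigg(|x^*-\Pi x^*|_T+\sqrt{\frac{\log N}\alpha}\bigg).
\end{equation}
In particular, if $\sigma=0$, $\alpha=\infty$ and $x^*\in V$, then $X_\infty=x^*$
with probability at least $1-\delta$.
\end{theorem}

\begin{remark}[Cost]
For fixed $T,r,\delta$, the theorem uses $O(M)$ particles and
$O(M\log(M/\varepsilon))$ iterations. To choose the parameters one needs the norm
$|\cdot|$ on $V$ and upper bounds for $|x^*|$, $L$ and $d_T$.

Neither count can be improved much. If $\sigma=0$, the particles stay in their
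initial convex hull, which has empty interior in $V$ when $N\le M$. If
$\alpha=\infty$, then, given the initial data and the noise, $X_n^1$ is one of at
most $N^n$ points that do not depend on $\En$. By comparing volumes, accuracy
$\varepsilon$ with probability $1-\delta$ for every $x^*\in V$ with $|x^*|\le r$
requires $N^n\ge(1-\delta)(r/\varepsilon)^M$. This is the counting argument of
\cite{TG}.
\end{remark}

The proof rests on a property of the initial swarm. Whatever the position $u$ of
the minimizer relative to the center, within a fixed ball, some particle goes
beyond $u$ by enough to pay for the perturbation. Set
\[
 \theta:=\frac1{36L},\qquad\rho^2:=7000\,d_T\,r^2 .
\]
Under \eqref{eq:param} with $C$ large, $r\le\rho\le R$ and $\gamma\le1/4$.

\begin{lemma}[Overshooting Particles]\label{lem:net}
Suppose that $M$ and $N$ satisfy \eqref{eq:param} with $C$ large enough. With
probability at least $1-\delta/4$, the spherical swarm has the following property.
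For every $u\in V$ with $|u|\le2\rho$ there is an index $j$ such that
\begin{equation}\label{eq:net}
 (Y^j,u)-\tfrac32|Y^j-u|_T^2\ge(1+\theta)|u|^2-\tfrac14\theta\rho^2 .
\end{equation}
\end{lemma}

\begin{proof}
By scaling we take $r=1$. Let $T_V:=\Pi T|_V$ and $\Sigma:=(I+LT_V)^{-1}$. The
min-max principle and the inequality $x/(1+x)\le\log(1+x)$ give
\begin{equation}\label{eq:sigma}
 \Tr(I-\Sigma)=L\Tr(T_V\Sigma)\le\log\det(I+LT_V)\le d_T .
\end{equation}

\textbf{Step 1.} \textit{(A favorable event.)}\\
Fix $u$, and put $\tau:=4\theta$ and $v:=(1+\tau)u$, so that $|v|^2\le5\rho^2$.
Write $g=v+w$, and let $F$ be the event that
\[
 (w,u)\ge0,\qquad|w|_T^2\le8d_T/L,\qquad\big||g|^2-M\big|\le\tau M/4 .
\]
On $F$, the factor $s:=\sqrt M/|g|$ satisfies $|s-1|\le\tau/4$. Hence
$Y:=sg=(1+t)u+sw$ for some $t\in[\tau/2,3\tau/2]$. Since $3tL\le1/2$,
\[
 (Y,u)\ge(1+t)|u|^2,\qquad
 \tfrac32|Y-u|_T^2\le3t^2L|u|^2+3s^2|w|_T^2\le\tfrac t2|u|^2+48d_T/L .
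\]
As $t/2\ge\theta$ and $48d_T/L\le\theta\rho^2/4$, the point $Y$ satisfies
\eqref{eq:net}.

\textbf{Step 2.} \textit{(Change of measure.)}\\
Let $\mathbb Q$ be the law under which $w\sim\mathcal N(0,\Sigma)$. Under
$\mathbb Q$, the first condition in $F$ has probability at least $1/2$. The second
fails with probability at most $1/8$, by \eqref{eq:sigma}. The mean of $|g|^2$ is
within $5\rho^2$ of $M$, and its variance is at most $2M+20\rho^2$. So the third
fails with probability at most $1/8$ when $M\ge CL^2d_T$. Thus
$\mathbb Q(F)\ge1/4$. The relative entropy of $\mathbb Q$ with respect to the true
law $\Pp$ of $g$ is
\[
 \mathrm{KL}(\mathbb Q\,|\,\Pp)
 =\tfrac12\big(|v|^2-\Tr(I-\Sigma)+\log\det(I+LT_V)\big)\le Cd_T .
\]
The entropy inequality
$\mathbb Q(F)\log(1/\Pp(F))\le\mathrm{KL}(\mathbb Q\,|\,\Pp)+\log2$ now gives
$\Pp(F)\ge p:=e^{-Cd_T}$.

\textbf{Step 3.} \textit{(Uniformity in $u$.)}\\
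For each $u$, condition \eqref{eq:net} is an affine inequality in the point
$(Y^j,|Y^j|_T^2)\in V\times\mathbb R$. The sets defined by such inequalities form
a class of VC dimension $M+2$. The $\varepsilon$-net theorem \cite{HW,BEHW} states
that, for a class of VC dimension $k$, an independent sample of size at least
$Cp^{-1}(k\log(2/p)+\log(1/\delta'))$ meets every member of probability at least
$p$, except on an event of probability $\delta'$. Taking $\delta'=\delta/4$
finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\upsilon:=\theta/24$. For small $c$, condition \eqref{eq:weak} allows us to
apply Theorem~\ref{thm:shape}; its proof of almost sure consensus uses only
$\gamma+\chi\le1$. With probability at least $1-\delta$, the bounds
\eqref{eq:init}, \eqref{eq:shape}, \eqref{eq:tail} and the conclusion of
Lemma~\ref{lem:net} all hold. The rest of the argument is deterministic on this
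event. Put
\[
 x^\perp:=x^*-\Pi x^*,\quad z_n:=\Pi x^*-\cc_n,\quad u_n:=a^{-n}z_n,\quad
 \eta:=\tfrac32|x^\perp|_T^2+\frac{\log N}\alpha .
\]

\textbf{Step 1.} \textit{(Comparison with a single particle.)}\\
For finite $\alpha$ we have
$\alpha(\En(X_n^i)-\En(X_n^j))\le\log(1/\omega_n^i)$, and the entropy of the
weights is at most $\log N$. So for every $j$, and also for $\alpha=\infty$,
\begin{equation}\label{eq:gibbs}
 \sum_i\omega_n^i\,\En(X_n^i)\le\En(X_n^j)+\frac{\log N}\alpha .
\end{equation}
By \eqref{eq:frame}, $X_n^i-x^*=a^n(W_n^i-u_n)-x^\perp$, and $x^\perp$ is
orthogonal to $V$. Insert the lower bound of \eqref{eq:sandwich} on the left of
\eqref{eq:gibbs} and the upper bound on the right. The terms $|x^\perp|^2/2$
cancel, and we obtain
\[
 \tfrac12\sum_i\omega_n^i|W_n^i-u_n|^2\le\tfrac12|W_n^j-u_n|^2
 +\tfrac32|Y^j-u_n|_T^2+\tfrac32L|\xi_n^j|^2+a^{-2n}\eta .
\]
Here the sphere enters. For $n\le n_*$, \eqref{eq:shape} gives
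$\big||W_n^i|^2-R^2\big|\le3\upsilon r^2$ for every $i$, so $R^2$ cancels when we
expand the squares. Since $\frac32L\upsilon\le1$,
\begin{equation}\label{eq:compare}
 (\overline W_n,u_n)\ge(W_n^j,u_n)-\tfrac32|Y^j-u_n|_T^2-4\upsilon\rho^2-a^{-2n}\eta .
\end{equation}
Furthermore, $z_{n+1}=z_n-\gamma a^n\overline W_n$ and
$\gamma|\overline W_n|^2\le4\gamma R^2\le4r^2/L\le\theta\rho^2$. Hence
\begin{equation}\label{eq:step}
 |z_{n+1}|^2\le|z_n|^2-2\gamma a^{2n}(\overline W_n,u_n)+\gamma\theta\rho^2a^{2n}.
\end{equation}

\textbf{Step 2.} \textit{(The center keeps up with the contraction.)}\\
Let $n_1$ be the first $n$ such that $3\rho^2a^{2n}<\eta$ or $n=n_*$. We claim
that
\begin{equation}\label{eq:induct}
 |z_n|^2\le\rho^2a^{2n}+\eta\qquad\text{for all }n\le n_1 .
\end{equation}
This holds for $n=0$, because $|z_0|\le r$. If it holds for some $n<n_1$, then
$|u_n|\le2\rho$. Use in \eqref{eq:compare} the index $j$ that Lemma~\ref{lem:net}
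provides for $u_n$. Since $|(\xi_n^j,u_n)|\le2\upsilon\rho^2$ and
$6\upsilon=\theta/4$,
\[
 (\overline W_n,u_n)\ge(1+\theta)|u_n|^2-\tfrac12\theta\rho^2-a^{-2n}\eta .
\]
With \eqref{eq:step} and $2\gamma(1+\theta)\le1$, this gives
\[
 |z_{n+1}|^2\le\big(1-2\gamma(1+\theta)\big)|z_n|^2+2\gamma\theta\rho^2a^{2n}
 +2\gamma\eta\le(1-2\gamma)\rho^2a^{2n}+\eta .
\]
As $1-2\gamma\le a^2$, the claim follows by induction.

\textbf{Step 3.} \textit{(The center stays close afterwards.)}\\
Suppose $n_1<n_*$. Then $\rho a^{n_1}\le\sqrt\eta$ and $|z_{n_1}|^2\le2\eta$. The
swarm may still have radius of order $\sqrt{M\eta}$, so a further argument is
needed. Let $A:=\ell(1+\Tr T)$. By \eqref{eq:init} and \eqref{eq:shape}, both
$|Y^i|_T^2$ and $|W_n^i|_T^2$ are at most $CA\rho^2$. Since
$\sum_{p\ge n_1}\gamma a^p=a^{n_1}$,
\[
 |z_n|_T\le|z_{n_1}|_T+Ca^{n_1}\sqrt A\,\rho\le C\sqrt{A\eta}
 \qquad(n_1\le n\le n_*).
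\]
If $u_n\ne0$, Lemma~\ref{lem:net} applied to $\rho u_n/|u_n|$ gives an index $j$
with $(Y^j,u_n)\ge\rho|u_n|$. So in all cases some $j$ satisfies
$(W_n^j,u_n)\ge0$. For this $j$, \eqref{eq:compare} yields
\[
 a^{2n}(\overline W_n,u_n)\ge-3a^{2n}|Y^j|_T^2-3|z_n|_T^2-2\eta\ge-CA\eta .
\]
By \eqref{eq:step}, $|z_{n+1}|^2\le|z_n|^2+C\gamma A\eta$. Thus
$|z_n|^2\le C\ell A\eta$ from time $n_1$ to time
$n_2:=\min\{n_*,\,n_1+\lceil\ell/\gamma\rceil\}$. For $n_2<n\le n_*$ we simply use
\[
 |z_n-z_{n_2}|\le2Ra^{n_2}\le2\sqrt M\,e^{-\ell}\rho a^{n_1}\le\sqrt\eta .
\]

\textbf{Step 4.} \textit{(Conclusion.)}\\
Steps 2 and 3 show that $|z_n|\le Ra^n+C\sqrt{\ell A\eta}$ for all $n\le n_*$. For
these $n$, \eqref{eq:main} follows from $|X_n^i-\cc_n|\le2Ra^n$. For $n>n_*$ it
follows from \eqref{eq:tail} and $Ra^{n_*}\le\varepsilon$. If $\sigma=0$, then
\eqref{eq:weak} holds for every $\varepsilon$, and letting
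$\varepsilon\downarrow0$ gives the last assertion.
\end{proof}

\section{Application to Tikhonov Functionals}\label{sec:tikhonov}

Let $(\phi_k)_{k\ge1}$ be an orthonormal basis of $H$, and write
$x_k:=\langle x,\phi_k\rangle_H$ and
$V_M:=\operatorname{span}\{\phi_1,\dots,\phi_M\}$. Let $s_1\ge s_2\ge\dots>0$ be
summable. On $\Xs:=\{x\in H:\|x\|_\Rg<\infty\}$ we consider
\begin{equation}\label{eq:tikhonov}
 \En_f(x):=\Phi(x)+\tfrac12\|x\|_\Rg^2-\langle f,x\rangle_H,\qquad
 \|x\|_\Rg^2:=\sum_k\frac{x_k^2}{s_k},\qquad f\in H .
\end{equation}
The misfit $\Phi:H\to\mathbb R$ is bounded below and has a $\Lambda$-Lipschitz
gradient. This is the regularity that \cite{HHK} imposes on the whole objective.
The constant $\Lambda$ is arbitrary, so $\En_f$ may have many local minima. In
Bayesian terms, the $s_k$ are the eigenvalues of the prior covariance \cite{St}.
We call $x^*$ a nondegenerate global minimizer if, for some $\mu\in(0,1]$,
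\begin{equation}\label{eq:growth}
 \En_f(x)-\En_f(x^*)\ge\tfrac\mu2\|x-x^*\|_\Rg^2\qquad\text{for all }x\in\Xs .
\end{equation}

\begin{proposition}\label{prop:tikhonov}\leavevmode
\begin{enumerate}
\item There is $k_0$ such that, for every $f_0\in H$ and Lebesgue-almost every
$f\in f_0+V_{k_0}$, the functional $\En_f$ has a nondegenerate global minimizer.
\item If \eqref{eq:growth} holds and $\kappa\ge\Lambda+\Lambda^2s_1/\mu$, then
Assumption~\ref{ass} holds with
\[
 |x|^2:=\sum_k\frac{x_k^2}{s_k+\kappa s_k^2},\qquad
 T\phi_k:=\big((1+\kappa s_k)(1+\Lambda s_k)-1\big)\phi_k .
\]
If $\Phi$ is convex, the same is true for every $f$ with $\kappa=0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app}. For this norm, the spherical swarm in $V_M$ is
\begin{equation}\label{eq:start}
 X_0^i=r\sqrt M\sum_{k=1}^M\sqrt{s_k+\kappa s_k^2}\;\Theta_k^i\,\phi_k,
 \qquad\Theta^i\text{ independent and uniform on }\mathbb S^{M-1}.
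\end{equation}
Its second moment in $H$ is bounded uniformly in $M$.

\begin{corollary}[Quasi-Optimality and Polynomial Cost]\label{cor:cea}
Let $\En_f$ and $\kappa$ be as in Proposition~\ref{prop:tikhonov}(2), and suppose
that $\sum_k\beta_k/s_k<\infty$. Fix $\lambda>0$, $\delta\in(0,1)$ and
$r\ge\max\{1,\|x^*\|_\Rg\}$. There is a constant $K$, independent of $M$ and
$\varepsilon$, such that the following holds for $M\ge K$ and $0<\varepsilon\le1$.
Run \eqref{eq:cbo} in $V_M$ from \eqref{eq:start}, with
\[
 N=\lceil KM\rceil,\qquad\lambda h=\frac1{KM},\qquad
 \alpha\ge\frac{\log^3M}{\varepsilon^2},\qquad
 \sigma^2\le\frac1{K\log^4(M/\varepsilon)} .
\]
Then, with probability at least $1-\delta$, for all $i$ and all
$n\ge KM\log(M/\varepsilon)$,
\begin{equation}\label{eq:cea}
 \|X_n^i-x^*\|_\Rg\le2\inf_{v\in V_M}\|v-x^*\|_\Rg+K\varepsilon .
\end{equation}
If $s_k=O(k^{-p})$ with $p\ge1$, accuracy $\varepsilon$ in $\|\cdot\|_\Rg$ is
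therefore reached with $O(\varepsilon^{-2/p})$ particles and
$O(\varepsilon^{-4/p}\log(1/\varepsilon))$ evaluations. One may always take $p=1$.
\end{corollary}

\begin{proof}
Let $C'$ denote constants that depend on the fixed data but not on
$K,M,\varepsilon$. We have $\Gamma\le\sum_k(s_k+\kappa s_k^2)$ and
$q\le\sum_k\beta_k/s_k$, so $\chi\le C'\sigma^2$. Since $N\le2M^2$, also
$\ell\le C'\log M$. Hence \eqref{eq:param} and \eqref{eq:weak} hold when $K$ is
large.

The projection $\Pi$ truncates the expansion after $M$ terms, so the infimum in
\eqref{eq:cea} equals $\|x^\perp\|_\Rg$. Moreover
$|x|\le\|x\|_\Rg\le C'|x|$. Summability and monotonicity give $s_{M+1}\le C'/M$,
and thus $|x^\perp|_T^2\le C'\|x^\perp\|_\Rg^2/M$. For
$\lambda nh\ge\log(M/\varepsilon)$, estimate \eqref{eq:main} becomes
\[
 \|X_n^i-\Pi x^*\|_\Rg\le C'\varepsilon+C'M^{-1/2}(\log M)\,\|x^\perp\|_\Rg ,
\]
which implies \eqref{eq:cea} for large $K$. Finally, the optimality condition
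reads $x_k^*=s_k\langle f-\nabla\Phi(x^*),\phi_k\rangle_H$. So
$\|x^\perp\|_\Rg^2\le C's_{M+1}$, and it suffices to take $M$ of order
$\varepsilon^{-2/p}$.
\end{proof}

In the two examples below, $\Omega$ is a bounded smooth domain, and
$F\in C^2(\overline\Omega\times\mathbb R)$ is nonnegative with $\partial_y^2F$
bounded. No convexity of $F$ is needed.

\subsection{Example 1: Inverse Source Problems}
Let $\Omega\subset\mathbb R^d$ with $d\le3$, and let $y_u$ solve $-\Delta y=u$ with
zero boundary values. For $\nu>0$, consider
\[
 \En(u)=\int_\Omega F(x,y_u(x))\,dx+\frac\nu2\|u\|_{L^2}^2 .
\]
Let $H$ be the completion of $L^2(\Omega)$ under $\|u\|_H:=\|y_u\|_{L^2}$. In the
Dirichlet eigenbasis, $\En$ has the form \eqref{eq:tikhonov} with
$s_k\asymp k^{-4/d}$, by Weyl's law. The condition on $\beta_k$ says that the noise
is trace class in $L^2$. A nondegenerate global minimizer is found to
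$L^2$-accuracy $\varepsilon$ in $O(\varepsilon^{-d}\log(1/\varepsilon))$
evaluations.

The source problem of \cite[Section 5]{HHK} is the case of $d=1$ and quadratic
$F$. There $\kappa=0$, and \eqref{eq:start} is the uniform law on an $L^2$-sphere.
If the noise amplitude is measured in $L^2$, as in \cite{HHK}, then
$\Gamma\asymp M$, and Theorem~\ref{thm:main} gives the same conclusion with
$\sigma^2$ smaller by a factor of order $M$.

\subsection{Example 2: Semilinear Elliptic Energies}
Let $\Omega=(0,1)$ and $H=L^2(\Omega)$, and consider on $H_0^1(\Omega)$ the energy
\[
 \En_f(u)=\int_0^1\Big(\tfrac12|u'|^2+F(x,u)-fu\Big)\,dx,
\]
for instance with $F=\Lambda(1-\cos u)$. Here $s_k=(k\pi)^{-2}$. For almost every
load $f$, in the sense of Proposition~\ref{prop:tikhonov}, the global minimizer is
found to $H^1$-accuracy $\varepsilon$ in $O(\varepsilon^{-2}\log(1/\varepsilon))$
evaluations.

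\section{Lower Bounds}\label{sec:lower}

\subsection{Gaussian Swarms}
The norms of Gaussian particles agree up to a relative error of about $M^{-1/2}$.
This is enough to destroy the cancellation behind \eqref{eq:compare}.

\begin{theorem}\label{thm:gauss}
There is a universal $c>0$ with the following property. Let
$\En(x)=\frac12|x-x^*|^2$ with $0\ne x^*\in V$, and start \eqref{eq:cbo} from the
Gaussian swarm of any scale $r>0$. Suppose that
\[
 \lambda h\le1/2,\qquad\alpha|x^*|^2\ge\ell,\qquad\chi\ell^4\le c,\qquad
 \ell\le cM^{1/5}.
\]
Then $|X_\infty-x^*|\ge|x^*|/2$ with probability at least $1-\delta$. If
$r\ge|x^*|$, then on the same event $|X_\infty-x^*|\ge c\,rM^{1/4}\ell^{-3/4}$.
\end{theorem}

\begin{proof}
Rescale so that $r=1$, which leaves $\alpha|x^*|^2$ and $\chi$ unchanged. Put
$k:=\sqrt{M/\ell}$. By taking $c$ small, we may assume that $M/\ell^5$, and hence
$k/\ell$, exceeds any given constant.

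\textbf{Step 1.} \textit{(The initial swarm.)}\\
This step imposes at most $6N^2$ conditions, each of which fails with probability
at most $e^{-\ell}$. So all of them hold with probability at least $1-\delta/4$.
Standard Gaussian tail bounds give, for $i\ne j$,
\begin{equation}\label{eq:gram}
 \big||Y^i|^2-M\big|\le C\sqrt{M\ell},\quad|(Y^i,Y^j)|\le C\sqrt{M\ell},\quad
 |(Y^i,x^*)|\le C\sqrt\ell\,|x^*| .
\end{equation}

Next we select a set $S$ of short particles. If $N\le2k$, let $S$ contain all
indices. Otherwise, let $G$ be the distribution function of $|g|^2$, define $s$ by
$G(s)=k/N$, and set
\[
 S_0:=\{i:|Y^i|^2\le s\},\qquad S:=\{i:|Y^i|^2\le s+k\}.
\]
The chi-square bound $G(M-2\sqrt{M\ell})\le e^{-\ell}$ shows that
$s-k\ge M-3\sqrt{M\ell}$. For $x\ge s-k$ we therefore have
$(\log G')'(x)=(M-2-x)/(2x)\le3/k$, and so $G'(x+k)\le e^3G'(x)$. Integrating over
$[s-k,s]$ gives $G(s+k)\le22k/N$. By Chernoff's bound we may assume
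$\#S_0\ge k/2$ and $\#S\le44k$.

Let $\vartheta:=\sum_{i\in S}Y^i/|Y^i|$, and let $\vartheta^j$ be the same sum over
$S\setminus\{j\}$. By \eqref{eq:gram}, these vectors have squared norm at most
$Ck+Ck^2\sqrt{\ell/M}\le Ck$. The set $S$ depends only on the norms, so the
direction of $Y^j$ is independent of $\vartheta^j$ and $|Y^j|$. By concentration
on the sphere, we may assume
$|(\vartheta^j,Y^j)|\le C\sqrt{\ell/M}\,|\vartheta^j||Y^j|$. Thus
\begin{equation}\label{eq:dual}
 |\vartheta|\le C\sqrt k,\qquad
 (\vartheta,Y^j)\ge\tfrac12\sqrt M\,\mathbf 1_{j\in S}-C\sqrt{k\ell}
 \quad\text{for all }j .
\end{equation}

\textbf{Step 2.} \textit{(Reduction to a convex combination.)}\\
Apply Theorem~\ref{thm:shape} with $\upsilon=\varepsilon=1$. Together with
\eqref{eq:init} and Step 1, its conclusions hold with probability at least
$1-\delta$. Define
\[
 \pi_n^j:=\sum_{p<n}\gamma a^p\omega_p^j,\qquad U_n:=\sum_j\pi_n^jY^j,
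 \qquad\text{so that}\quad\sum_j\pi_n^j=1-a^n .
\]
By \eqref{eq:frame}, $X_n^i=U_n+a^nY^i+\Xi_n^i$, where $\Xi_n^i$ is a convex
combination of the vectors $\xi_p^j$ with $p\le n$. For $n\le n_*$ we thus have
$|\Xi_n^i|\le1$ and $|(\Xi_n^i,Y^j)|\le1$. Likewise $|\cc_{n_*}-U_{n_*}|\le1$, and
so $|X_\infty-U_{n_*}|\le2$.

It follows from \eqref{eq:gram} that $(X_\infty,x^*)\le C_1\sqrt\ell\,|x^*|$ for a
universal $C_1\ge1$. If $|x^*|\ge2C_1\sqrt\ell$, this proves the first assertion,
and the second does not apply. From now on $|x^*|<2C_1\sqrt\ell$, and hence
$\alpha\ge(2C_1)^{-2}$.

\textbf{Step 3.} \textit{(Short particles receive too much weight.)}\\
Let $t:=c_0/\ell$, where $c_0$ is a small universal constant. We claim that
\begin{equation}\label{eq:mass}
 \sum_{j\in S}\pi_{n_*}^j\ge t/2 .
\end{equation}
This is clear if $N\le2k$. Otherwise, consider any $n$ with $1-a^n\le t$. Since
$t\sqrt{M\ell}=c_0k$, Step 2 and \eqref{eq:gram} give, for every $i$,
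\[
 \Big|\En(X_n^i)-\tfrac12|U_n-x^*|^2-a^n\pi_n^i|Y^i|^2-\tfrac12a^{2n}|Y^i|^2\Big|
 \le C(c_0k+\ell).
\]
Some $i\in S_0$ has $\pi_n^i\le2t/k$, and then $\pi_n^i|Y^i|^2\le4c_0k$. For this
$i$ and every $j\notin S$,
\[
 \En(X_n^j)-\En(X_n^i)\ge k/4-C(c_0k+\ell)\ge k/8 .
\]
Hence $\sum_{j\notin S}\omega_n^j\le Ne^{-\alpha k/8}\le1/2$. All such $n$ are
smaller than $n_*$, and the sum of $\gamma a^n$ over them exceeds $t$. This proves
\eqref{eq:mass}.

\textbf{Step 4.} \textit{(The other particles cannot compensate.)}\\
By \eqref{eq:dual} and \eqref{eq:mass},
\[
 |U_{n_*}|\ge\frac{t\sqrt M/4-C\sqrt{k\ell}}{C\sqrt k}
 \ge\frac{c_0}{C}M^{1/4}\ell^{-3/4}-C\sqrt\ell .
\]
Since $M^{1/4}\ell^{-3/4}=\sqrt\ell\,(M/\ell^5)^{1/4}$ and
$|X_\infty-x^*|\ge|U_{n_*}|-C\sqrt\ell$, both assertions follow.
\end{proof}

\subsection{Objectives beyond the Trace Class}
The next result allows any initial law of bounded diameter. Its proof hides the
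minimizer behind a radial function, as in the lower bounds for approximately
convex optimization \cite{SV,RL}. It then uses the dynamics of CBO: by the time
the minimizer becomes visible, the swarm is too thin to reach it.

\begin{theorem}\label{thm:trace}
There is a universal $c>0$ with the following property. Let $\sigma=0$,
$\gamma=\lambda h\le1$ and $\alpha\ge\log N$. Let the initial swarm have any joint
law on $V^N$ under which its diameter is at most $D\ge1$, and put $t:=\log(8D)$.
Let $T\ge0$ be of trace class, with $|x|_T^2\ge\tau|x|^2$ on $V$ for some
$0<\tau\le t^{-2}$. If
\[
 \log(Nt/\gamma)\le c\,\tau M/t,
\]
then there is a continuous objective that satisfies Assumption~\ref{ass} with this
$T$ and a unit vector $x^*\in V$, and for which $|X_\infty-x^*|\ge1/2$ with
probability at least $1/2$.
\end{theorem}

\begin{remark}[The Threshold]\label{rmk:threshold}
Let $\Xs=V$, and let $T$ have eigenvalues $k^{-p}$, $k\le M$. As $M\to\infty$,
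Theorem~\ref{thm:main} works with $N=O(M)$ if $p>1$, with $N=M^{O(1)}$ if $p=1$,
and with $\log N=O(M^{1-p})$ if $0<p<1$. In the last case, under the hypotheses of
Theorem~\ref{thm:trace} with $D=M^{O(1)}$, success on the whole class requires
$\log(N/\gamma)$ to be at least of order $M^{1-p}/\log M$. Halving the diameter of
the swarm already takes on the order of $N/\gamma$ evaluations. So the threshold
is $p=1$, and below it the exponent is sharp up to a factor $\log M$.
\end{remark}

\begin{proof}
\textbf{Step 1.} \textit{(Hiding the minimizer.)}\\
For a unit vector $v\in V$, let $f_v(x):=\frac12|x-v|^2$ and
$f_0(x):=\frac12(1+\frac\tau2)(|x|^2+1)$, and define
\[
 \En_v(x):=\min\big\{f_v(x)+\tfrac12|x-v|_T^2,\ \max\{f_v(x),f_0(x)\},\
 (1+\tau)f_v(x)\big\}.
\]
This function satisfies Assumption~\ref{ass} with $x^*=v$, and
$f_v\le\En_v\le(1+\tau)f_v$. Since $(1+\tau)(1-\tau/4)\ge1+\tau/2$,
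\begin{equation}\label{eq:hide}
 \En_v(x)=f_0(x)\qquad\text{if $x\in V$ and }|(x,v)|\le\tfrac\tau8(|x|^2+1).
\end{equation}

Fix the initial data, and let $\widehat X_n^i$ be the trajectory for the objective
$f_0$. Put $m:=\lceil t/\gamma\rceil$ and $\iota^2:=c_1\tau/t$, with $c_1$ a small
universal constant. Draw $v$ uniformly from the unit sphere of $V$. For fixed
$x\in V$, $\Pp(|(x,v)|>\iota|x|)\le2e^{-M\iota^2/2}$. If $c$ is small compared
with $c_1$, then with probability at least $1/2$,
\begin{equation}\label{eq:thin}
 |(\widehat X_n^i,v)|\le\iota|\widehat X_n^i|\quad(n\le m),\qquad
 |(X_0^i-X_0^j,v)|\le\iota|X_0^i-X_0^j|
\end{equation}
for all $i,j$. By Fubini's theorem, it suffices to show that the trajectory
$X_n^i$ for $\En_v$ fails whenever \eqref{eq:thin} holds.

Since $X_n^i-X_n^j=a^n(X_0^i-X_0^j)$, the second inequality in \eqref{eq:thin}
persists for all times, and the diameter at time $m$ is at most $1/8$. The limit
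$X_\infty$ lies in the convex hull of the $X_m^i$. So we only need one index $j$
with $|X_m^j-v|\ge3/4$.

\textbf{Step 2.} \textit{(Before the minimizer is visible.)}\\
Let $n_0$ be the first $n\le m$ at which $|\widehat X_n^j|\le8\iota/\tau$ for some
$j$. By \eqref{eq:hide} and \eqref{eq:thin}, the two trajectories agree up to and
including time $n_0$. If there is no such time, they agree up to time $m$, and
\eqref{eq:thin} gives $|X_m^j-v|^2\ge1-\iota^2$, as required.

\textbf{Step 3.} \textit{(After the minimizer is visible.)}\\
Fix the index $j$ found at time $n_0$, and let $d_n:=|X_n^j-v|$. By
\eqref{eq:gibbs},
\[
 \sum_i\omega_n^i|X_n^i-v|^2\le(1+\tau)d_n^2+2 .
\]
Convexity then gives $d_{n+1}^2\le(1+\gamma\tau)d_n^2+2\gamma$. Since
$\gamma m\le2t$ and $2t\tau\le1$, we obtain $d_n\le C(\iota/\tau+\sqrt t)$ for
$n_0\le n\le m$. Consequently,
\[
 |(X_{n+1}^j-X_n^j,v)|\le\gamma\iota\sum_i\omega_n^i|X_n^i-X_n^j|
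 \le C\gamma\iota\,(\iota/\tau+\sqrt t).
\]
We sum over $n$, starting from $|(X_{n_0}^j,v)|\le8\iota^2/\tau$, and find
\[
 |(X_m^j,v)|\le Ct\iota^2/\tau+Ct^{3/2}\iota\le Cc_1+C\sqrt{c_1}\le1/4
\]
for small $c_1$. Hence $|X_m^j-v|\ge3/4$.
\end{proof}

\section{Conclusion}

Trace-class noise makes consensus uniform in the Galerkin dimension \cite{HHK}.
In the weak-noise regime, the cost of reaching the global minimizer depends on two
other things: the geometry of the initial swarm, and the trace of the operator
that separates the objective from a quadratic. A spherical swarm and a finite
trace give polynomial cost. Our lower bounds show that polynomial cost can be lost
when either is given up.

Several questions remain. For $\sigma>0$, condition \eqref{eq:weak} forces the
noise to decrease, at least polylogarithmically, as the tolerance tends to zero.
We prove nothing about a fixed noise level in that limit. The factor $e^{Cd_T}$ is
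large for strongly non-convex problems, and our universal constants are too crude
to guide a computation. Finally, the number of iterations grows with $M$. It would
be useful to know whether a varying inverse temperature removes this growth.

\appendix

\section{Trace-class growth from regularity}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:tikhonov}]
\textbf{Step 1.} \textit{(Nondegeneracy is generic.)}\\
Choose $k_0\ge1$ with $\Lambda s_{k_0+1}\le1/2$. Write $x=p+w$, where
$p\in V_{k_0}$ and $w\in\Xs$ contains the remaining modes. The map
$w\mapsto\En_{f_0}(p+w)$ is $\frac12$-strongly convex for $\|\cdot\|_\Rg$, and its
gradient is Lipschitz in $p$. So its minimizer $w(p)$ is a Lipschitz function of
$p$. The reduced energy $J(p):=\En_{f_0}(p+w(p))$ is continuous, and
$J(p)-\frac14\|p\|_\Rg^2$ is bounded below. Therefore
\[
 J^*(b):=\max_{p\in V_{k_0}}\big(\langle b,p\rangle_H-J(p)\big)
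\]
is a finite convex function on $V_{k_0}$ with at most quadratic growth. By
Alexandrov's theorem, it has a second-order expansion at almost every $b$. For
such $b$, the expansion and the growth bound give $p^*\in V_{k_0}$ and $A>0$ with
\[
 J^*(b+b')\le J^*(b)+\langle p^*,b'\rangle_H+\tfrac A2\|b'\|_H^2
 \qquad\text{for all }b'\in V_{k_0}.
\]
Use $J(p)\ge\langle b+b',p\rangle_H-J^*(b+b')$ with $b'=(p-p^*)/A$. This yields
\[
 J(p)-\langle b,p\rangle_H+J^*(b)\ge\tfrac1{2A}\|p-p^*\|_H^2 .
\]
The left-hand side attains the value zero, necessarily at $p^*$. With $f=f_0+b$
and $x^*=p^*+w(p^*)$, we conclude that
\[
 \En_f(p+w)-\En_f(x^*)\ge\tfrac1{2A}\|p-p^*\|_H^2+\tfrac14\|w-w(p)\|_\Rg^2 .
\]
Since $w(\cdot)$ is Lipschitz, this implies \eqref{eq:growth}.

\textbf{Step 2.} \textit{(The two quadratic forms.)}\\
Let $\Psi(u):=\Phi(x^*+u)-\Phi(x^*)-\langle\nabla\Phi(x^*),u\rangle_H$. Since $x^*$
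is a critical point,
\[
 \En_f(x^*+u)-\En_f(x^*)=\tfrac12\|u\|_\Rg^2+\Psi(u).
\]
The upper bound in \eqref{eq:sandwich} follows from
$\Psi(u)\le\frac\Lambda2\|u\|_H^2$ and
$\|u\|_\Rg^2+\Lambda\|u\|_H^2=|u|^2+|u|_T^2$. The operator $T$ is of trace class
because $\sum_ks_k<\infty$. If $\Phi$ is convex, a minimizer exists for every $f$
and $\Psi\ge0$, which is the lower bound for $\kappa=0$.

In general, \eqref{eq:growth} says that $\Psi(p)\ge-\frac{1-\mu}2\|p\|_\Rg^2$ for
$p\in\Xs$. Also $\|\nabla\Psi(p)\|_H\le\Lambda\sqrt{s_1}\,\|p\|_\Rg$. For any
splitting $u=p+w$ in $\Xs$, Young's inequality and the choice of $\kappa$ give
\[
 \Psi(u)\ge\Psi(p)-\Lambda\sqrt{s_1}\,\|p\|_\Rg\|w\|_H-\tfrac\Lambda2\|w\|_H^2
 \ge-\tfrac12\|p\|_\Rg^2-\tfrac\kappa2\|w\|_H^2 .
\]
For $w_k=u_k/(1+\kappa s_k)$, the right-hand side equals
$-\frac12\sum_k\kappa u_k^2/(1+\kappa s_k)=\frac12|u|^2-\frac12\|u\|_\Rg^2$. This
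is the lower bound in \eqref{eq:sandwich}.
\end{proof}

\end{document}
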